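\documentclass[11pt, a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}
\usepackage{microtype}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Proj}{\mathcal{P}_{\perp}}
\newcommand{\Kb}{\bar K}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Mmax}{\|M\|_{\max}}

\title{\textbf{The Least Entropic Line: A Universal Law of Spectral Collapse for Sinkhorn Matrices}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Homogeneity Trap is the thesis that high entropy drives the subdominant singular value $\sigma_2(M)$ of a doubly-stochastic mixing matrix to zero. We prove a sharp form of it for Sinkhorn matrices with i.i.d.\ scores, with \textbf{no assumption on the score distribution or the temperature}. Let $H_*$ be the smallest collision entropy of a row or column, and put $\rho=(e^{-H_*}-1/n)^{1/2}$. We show that $\sigma_2$ has the order of $\rho$ in probability, and that $\rho\le\sigma_2\le(2+o(1))\rho$ as $\rho\to0$. Both constants are optimal. Collapse therefore occurs exactly when the least entropic row or column has diverging entropy. For uniform costs at temperature $T\to0$ we obtain $\sigma_2^2\asymp\min\{1,n^{1/(nT)}/(nT)\}$, which gives a \textbf{sharp transition} at $T_c\sim\log n/(n\log\log n)$.
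\end{abstract}

\section{Introduction}
Sinkhorn normalization produces the mixing matrices of doubly-stochastic attention \cite{sander} and of manifold-constrained hyper-connections \cite{xie}. Such a matrix preserves the mean of a signal, and its norm on the orthogonal complement is $\sigma_2(M)$. Liu \cite{liu} argued that high entropy suppresses $\sigma_2$, named the effect the Homogeneity Trap, and studied its consequences. The link from entropy to $\sigma_2$ is supported there by an experiment with i.i.d.\ costs. Three questions remain: which entropy controls $\sigma_2$, by what law, and at what temperature does collapse begin?

Work on rank decay \cite{dong,lapenna} bounds contraction through norms of the weights. For random kernels, Landa \cite{landa} treats bounded entries, and Duan, Lyu and Powell \cite{dlp} treat sub-exponential entries. Both work in regimes where every scaling factor concentrates. The deterministic criteria of \cite{klr,he} require the line sums to be balanced relative to a spectral gap. The onset of collapse lies outside these regimes, because it is decided by rare rows with very atypical sums. For centered matrices with \textit{independent} identically distributed entries, Seginer \cite{seginer} proved that the expected norm is comparable to the expected largest row or column norm, whatever the law. We prove a law of this kind after Sinkhorn scaling, where each entry depends on all the scores.

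\paragraph{Our Contributions.}
\begin{itemize}
\item \textbf{Universal Entropy Law:} For every i.i.d.\ score law, $H_*$ determines the order of $\sigma_2$. In the collapse regime it does so within the optimal factor $2$ (Theorem~\ref{thm:main}).
\item \textbf{Critical Temperature:} For the ensemble simulated in \cite{liu}, we find the order of $\sigma_2$ at every vanishing temperature, and the location and width of the transition (Theorem~\ref{thm:temp}).
\item \textbf{Scaling Without Uniform Concentration:} We control the exceptional scaling factors through an exact comparison between a matrix and its minor (Sections~\ref{sec:minor} and~\ref{sec:exc}).
\end{itemize}

Our estimates for unscaled matrices adapt the nonbacktracking method of Benaych-Georges, Bordenave and Knowles \cite{bbk}, used as a quadratic-form bound as in \cite{adk}. Separating a regular core from a sparse remainder follows \cite{fo,llv}.

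\section{Preliminaries and Assumptions}

\subsection{Technical Assumptions}

\begin{assumption}[Independent Scores]\label{ass}
The $n\times n$ kernel $K$ has i.i.d.\ entries in $(0,\infty)$. Their law is arbitrary and may depend on $n$. The matrix $M_{ij}=a_iK_{ij}b_j$ is the unique doubly-stochastic scaling of $K$ \cite{sinkhorn}.
\end{assumption}

This covers $K_{ij}=\exp(s_{ij}/T)$ for any i.i.d.\ scores and any $T>0$. Arbitrary row and column biases may be added to the scores, since they do not change $M$.

A \textit{line} is a row or a column. We regard lines as vertices, and entries as edges, of a complete bipartite graph. The \textit{factor} $f_v$ of a line $v$ is the corresponding $a_i$ or $b_j$, normalized so that the lower median of the $a_i$ is $1$. For a matrix $A$ and a set $W$ of lines, $A[W]$ is the submatrix on $W$ and $A(W)$ is the sum of its entries. The line $v$ of $A$ is $A_v$, and $A(v,W)$ is the total weight of the edges from $v$ to $W$. We write $\|\cdot\|$ for Euclidean and operator norms, $J$ for the matrix with all entries $1/n$, and $\Proj=I-J$.

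Define
\begin{equation}
H_*=\min_v\big(-\log\|M_v\|^2\big),\qquad
\rho=\max_v\big\|M_v-\tfrac1n\one\big\|=\big(e^{-H_*}-\tfrac1n\big)^{1/2}.
\end{equation}
Let $\Mmax$ be the largest entry of $M$. Since $\sigma_2=\|M-J\|$,
\begin{equation}\label{eq:trivial}
\rho\le\sigma_2\le1,\qquad \rho^2\le\Mmax\le\rho+1/n .
\end{equation}

Asymptotic statements refer to a sequence of laws with $n\to\infty$, and w.h.p.\ means with probability $1-o(1)$. A claim holds \textit{w.h.p.\ on} an event if the probability that the event occurs and the claim fails is $o(1)$. Constants $C,c>0$ may depend on fixed parameters such as $\gamma$, and may change between occurrences.

\begin{lemma}[Truncation Level]\label{lem:level}
Put $g(t)=t/(n\E\min(K_e,t))$. There is $w>0$ such that $u=g(w)$ satisfies $n\PP(K_e>w)\le u\le n\PP(K_e\ge w)$. For every $t>0$ we have $u\le\max\{g(t),n\PP(K_e>t)\}$.
\end{lemma}
\begin{proof}
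The function $g$ is continuous and nondecreasing, from $1/n$ to $\infty$. Take $w=\inf\{t:n\PP(K_e>t)\le g(t)\}$. If $t\ge w$ then $u\le g(t)$. If $t<w$ then $u\le n\PP(K_e>t)$.
\end{proof}

Multiplying $K$ by a constant changes neither $M$ nor $u$. Unless stated otherwise we normalize so that $w=u$. With $\Kb_e=\min(K_e,u)$, this gives
\begin{equation}\label{eq:norm}
\E\Kb_e=1/n,\qquad n\PP(K_e>u)\le u\le n\PP(K_e\ge u),\qquad 1/n\le u\le1 .
\end{equation}

\subsection{Norm Estimates for Unscaled Matrices}

The next three results are proved in the appendices. Let $V_\lambda$ denote the set of lines of $X$ with norm at most $\lambda$.

\begin{lemma}[Sparse Weights]\label{lem:sparse}
Give each nonzero entry of a matrix $A$ a weight $\omega_e>0$. If $\omega(W)\le\kappa|W|$ for every set $W$ of lines, then
\[
\|A\|^2\le4\kappa\max_v\sum_{e\ni v}A_e^2/\omega_e .
\]
In particular, a matrix supported on a forest has norm at most twice its largest line norm.
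\end{lemma}

\begin{lemma}[Light and Heavy Entries]\label{lem:nb}
Mark each entry of an $n\times n$ matrix $X$ as light or heavy, so that the pairs (entry, mark) are i.i.d. Suppose an entry is heavy with probability $o(1/n)$. Suppose that, conditionally on being light, it has mean $0$, variance at most $\lambda_0^2/n$, and absolute value at most $\theta\lambda_0$, where $\theta\to0$. Then w.h.p.\ $\|X[V_\lambda]\|\le(2+o(1))\lambda$ for all $\lambda\ge\lambda_0$ simultaneously.
\end{lemma}

\begin{proposition}[Centering an Arbitrary Law]\label{prop:center}
Suppose $u\to0$. There is a deterministic $m\in(0,3/n]$ such that $X=K-m\one\one^\top$ has the following property w.h.p. For every $\lambda$ such that at most $un$ rows have norm above $\lambda$, we have $\|X[V_\lambda]\|\le(2+o(1))\lambda$, and each line in $V_\lambda$ has sum at most $\lambda\log n$ in absolute value.
\end{proposition}

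We record two further facts. First, let $K'$ have i.i.d.\ entries in $[0,w]$ with mean $1/n$, where $w\to0$. Let $W$ be the set of lines with sum at most $2$. By Chebyshev's inequality, $W$ omits $o(n)$ lines w.h.p. Its lines have squared norm at most $3w$ in $K'-J$. Lemma~\ref{lem:nb} with $\lambda_0=2\sqrt w$ and no heavy entries gives, w.h.p.,
\begin{equation}\label{eq:flat}
\|(K'-J)[W]\|\le5\sqrt w .
\end{equation}

Second, select edges independently with probability at least $\eta/n$, where $n^{-1/10}\le\eta\le1$. Then w.h.p.\ they contain a matching of size at least $\eta n/10$. To see this, thin to probability exactly $\eta/n$. The number of isolated edges then has mean $(1+o(1))\eta e^{-2\eta}n$ and variance $O(\eta n)$.

\section{Theoretical Analysis of the Entropy Law}

\subsection{The Main Theorem}

\begin{theorem}[Universal Entropy Law]\label{thm:main}
For every $\epsilon>0$ there are $\rho_0>0$ and $n_0$ such that, for all $n\ge n_0$ and \textbf{every law} in Assumption~\ref{ass},
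\begin{equation}\label{eq:main}
\PP\big(\rho\le\rho_0\ \text{ and }\ \sigma_2(M)>(2+\epsilon)\rho\big)\le\epsilon .
\end{equation}
Hence, with probability at least $1-\epsilon$,
\[
\rho\le\sigma_2(M)\le(2+\epsilon)\rho+\rho^2/\rho_0^2 .
\]
Along any sequence of laws, the statements $\sigma_2\to0$, $H_*\to\infty$ and $\Mmax\to0$, each in probability, are equivalent. There are sequences of laws with $\rho\to0$ for which $\sigma_2/\rho\to1$, and others for which $\sigma_2/\rho\to2$.
\end{theorem}

\begin{remark}[No Deterministic Version]
A block-diagonal matrix with two uniform blocks of equal size has $\rho=n^{-1/2}$ and $\sigma_2=1$. The theorem says that scaling an i.i.d.\ kernel does not create such a diffuse bottleneck, of any size, without also creating a line of low entropy.
\end{remark}

If \eqref{eq:main} failed, then by \eqref{eq:trivial} it would fail along a sequence of laws satisfying the following hypothesis.
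\begin{quote}
\textbf{(H)} For some $\delta_n\to0$, the event $\cC=\{\Mmax\le\delta_n\}$ has probability bounded away from $0$.
\end{quote}
We show that (H) forces $u\to0$, that very few factors then differ appreciably from $1$, and that none is very large. The exceptional lines and the remaining lines can then be estimated separately.

\subsection{Typical Scaling Factors}

\begin{lemma}[Typical Factors]\label{lem:typ}
Consider deterministic positive matrices $K$ of order $n+O(1)$, and let $0\le K'\le K$ entrywise. Suppose that $\|(K'-J)[W]\|=o(1)$ for a set $W$ omitting $o(n)$ lines, and that $M$ puts mass $o(n)$ on the entries where $K\ne K'$. Then all but $o(n)$ factors are $1+o(1)$.
\end{lemma}
\begin{proof}
Fix a small $\delta>0$ and work inside $W$. Let $\alpha$ and $\beta$ be the $\lceil\delta n\rceil$-th largest row and column factors. Put $x_i=\min(a_i,\alpha)$ and $y_j=\min(b_j,\beta)$. Then $\bar x=\frac1n\sum x_i\ge\delta\alpha$ and $\bar y=\frac1n\sum y_j\ge\delta\beta$.

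If $I$ consists of $\lceil\delta n\rceil$ rows with the largest factors, then
\[
|I|\ge\alpha\,\one_I^\top K'y=(1+o(1))|I|\,\alpha\bar y .
\]
So $\alpha\bar y\le1+o(1)$, and likewise $\beta\bar x\le1+o(1)$. The entries with $a_i\le\alpha$, $b_j\le\beta$ and $K_{ij}=K'_{ij}$ carry mass at least $(1-2\delta-o(1))n$. This mass is at most $x^\top K'y=(1+o(1))n\bar x\bar y$.

It follows that $\bar x\ge(1-3\delta)\alpha$, $\bar y\ge(1-3\delta)\beta$ and $\alpha\beta=1+O(\delta)$. By Markov's inequality, all but $O(\sqrt\delta)n$ of the ratios $a_i/\alpha$ and $b_j/\beta$ lie in $[1-\sqrt\delta,1]$. The median normalization gives $\alpha=1+O(\sqrt\delta)$. Now let $\delta\to0$.
\end{proof}

\begin{lemma}[Small Entries Force a Diffuse Kernel]\label{lem:tame}
Hypothesis (H) implies $u\to0$.
\end{lemma}
\begin{proof}
In this proof choose $w$ with $n\PP(K_e>w)\le100\le n\PP(K_e\ge w)$, and rescale so that $K'=\min(K,w)$ has entries of mean $1/n$. Then $w\le1/100$. W.h.p.\ at most $200n$ entries exceed $w$, and the entries of $K'$ sum to at most $2n$. Also, any $\lceil n/4\rceil$ rows and $\lceil n/4\rceil$ columns meet in some entry $\ge w$, except with probability $4^ne^{-100n/16}$.

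Take an outcome in $\cC$ with these properties. Let $\alpha,\beta$ be the $\lceil n/4\rceil$-th largest row and column factors. Then $\alpha\beta w\le\delta_n$. The entries with $a_i\le\alpha$, $b_j\le\beta$ and $K_{ij}\le w$ carry mass at least $n/2-200n\delta_n\ge n/3$, and at most $2n\alpha\beta$. Hence $w\le6\delta_n\to0$.

Now \eqref{eq:flat} and Lemma~\ref{lem:typ} show that, w.h.p.\ on $\cC$, all but $o(n)$ factors exceed $1/2$. Fix $\eta\in(0,1)$. If $n\PP(K_e>\eta)\ge\eta$ along a subsequence, the entries above $\eta$ contain a matching of size $\eta n/10$. One of them has $M_e\ge\eta/4$, contradicting $\cC$. So eventually $n\PP(K_e>\eta)<\eta$. Also $g(\eta)\le\eta$ once $w\le\eta$. Lemma~\ref{lem:level} gives $u\le\eta$.
\end{proof}

\subsection{Removing One Row and One Column}\label{sec:minor}

Delete row $1$ and column $1$ of $K$. Let $\hat M$ be the doubly-stochastic scaling of this minor, with factors $\hat a,\hat b$ (or $\hat f$). These are independent of the deleted entries. On the rows $i$ and columns $j$ of the minor put
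\[
h(i)=\log(\hat a_i/a_i),\qquad h(j)=\log(b_j/\hat b_j),\qquad\text{so that}\quad M_{ij}=\hat M_{ij}e^{h(j)-h(i)} .
\]

\begin{lemma}[Level Cuts]\label{lem:cut}
For every positive $K$ and every $t$, the edges $e$ of the minor with exactly one endpoint in $\{h>t\}$ satisfy $\sum_e|M_e-\hat M_e|\le1$. Moreover,
\begin{equation}\label{eq:cavity}
\frac{M_{11}}{(1-M_{11})^2}\ge\frac{K_{11}}{4rr'},\qquad
r=\sum_{j>1}K_{1j}\hat b_j,\quad r'=\sum_{i>1}\hat a_iK_{i1}.
\end{equation}
\end{lemma}
\begin{proof}
Let $U=\{h>t\}$. Within the minor, column $j$ of $M-\hat M$ sums to $-M_{1j}$, and row $i$ sums to $-M_{i1}$. Add the columns in $U$ and subtract the rows in $U$. Edges inside $U$ cancel, and each edge leaving $U$ contributes nonnegatively. Thus
\[
\sum_{e\text{ leaving }U}|M_e-\hat M_e|=\sum_{i\in U}M_{i1}-\sum_{j\in U}M_{1j}\le1 .
\]
Since the left side is nonnegative,
\[
1-M_{11}=\sum_{j\in U}M_{1j}+\sum_{j\notin U,\,j>1}M_{1j}
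\le\sum_{i\in U}M_{i1}+\sum_{j\notin U,\,j>1}M_{1j}\le b_1r'e^{-t}+a_1re^{t}.
\]
Minimize over $t$ and use $a_1b_1=M_{11}/K_{11}$.
\end{proof}

From here to the end of Section~\ref{sec:exc} we assume $u\to0$. Fix $\gamma\in(0,1/4]$ and put $N=un+\sqrt n=o(n)$. Call a line of $K$ \textit{regular} if it has no entry above $u$ and its sum is at most $e^{\gamma/4}$. Let $\cE$ be the event that \eqref{eq:flat} holds for $\Kb$ and at most $5N$ lines are irregular. The number of entries above $u$ has mean and variance at most $un$. A line of $\Kb$ has sum above $e^{\gamma/4}$ with probability at most $e^{-c/u}$. So $\cE$ holds w.h.p.

Let $G$ be the largest set of lines of the minor such that each $v\in G$ has $\Kb$-sum at most $3/2$ within the minor, and
\[
|\log\hat f_v|\le\gamma,\qquad \Kb(v,G)\ge1/2 .
\]
It exists because such sets are closed under unions. It depends only on the minor.

\begin{lemma}[Stability]\label{lem:stab}
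On $\cE$, for large $n$ and every choice of the deleted row and column, $G$ omits at most $CN$ lines. All but at most $C_0=17/\gamma$ lines of $G$ satisfy $|\log f_v|\le3\gamma$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:typ}, all but $o(n)$ lines have $f_v,\hat f_v=1+o(1)$. This is uniform over minors, since that lemma is deterministic. We use two consequences of \eqref{eq:flat}.
\begin{itemize}
\item[(F1)] If $W$ is a set of regular lines omitting $o(n)$ lines, then all but $Cun$ regular lines have $\Kb(v,W)\ge e^{-\gamma/8}$. This follows by applying $\Kb-J$ and its transpose to the indicator of $W$.
\item[(F2)] If $\phi$ is supported on $o(n)$ lines of $\Kb$-sum at most $2$, then $\sum_{i,j}\Kb_{ij}\phi(i)\phi(j)=o(\|\phi\|^2)$.
\end{itemize}

\begin{enumerate}
\item \textbf{Counting atypical factors.} Apply (F1) to the regular lines with $\hat f_v\ge e^{-\gamma/8}$. It shows that the set $S'=\{\hat f_v>e^{\gamma/4}\}$ has at most $CN$ lines. A regular line with $\hat f_v<e^{-\gamma}$ has $\hat M(v,S')\ge1-e^{-\gamma/2}$. As $\hat M$ is doubly stochastic, there are at most $CN$ such lines. So the set $G_0$ of regular lines with $|\log\hat f_v|\le\gamma$ omits at most $CN$ lines.

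\item \textbf{Pruning.} By (F1), $W_0=\{v\in G_0:\Kb(v,G_0)<3/4\}$ has at most $CN$ lines. Starting from $W=W_0$, repeatedly add a line $v\in G_0\setminus W$ with $\Kb(v,W)>1/4$. If $W_0$ is empty, nothing is added. Otherwise $|W_0|$ additions would give $\Kb(W)>|W|/8$, contradicting (F2). So the process stops with $|W|\le2|W_0|$, and then $G_0\setminus W\subseteq G$.

\item \textbf{Energy bound.} Let $F(t)=\operatorname{sign}(t)\min\{(|t|-\gamma)_+,\gamma\}$ and $\phi=F\circ h$. The support of $\phi$ has size $o(n)$. Write $\nabla_e\phi$ for its difference across $e$. Integrating Lemma~\ref{lem:cut} against $dF(t)$ gives
\[
\sum_e|M_e-\hat M_e|\,|\nabla_e\phi|\le2\gamma .
\]
Since $|\nabla_e\phi|\le\min\{|\nabla_eh|,1/2\}$, we have $|M_e-\hat M_e|\ge\hat M_e|\nabla_e\phi|/2$. Inside $G$ we have $\hat M_e\ge\Kb_e/2$. Expanding the square and using (F2),
\[
8\gamma\ge\sum_{e\subseteq G}\Kb_e(\nabla_e\phi)^2\ge\big(\tfrac12-o(1)\big)\sum_{v\in G}\phi(v)^2 .
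\]
Hence at most $17/\gamma$ lines of $G$ have $|h|\ge2\gamma$. \qedhere
\end{enumerate}
\end{proof}

\begin{lemma}[Upper Tail of a Factor]\label{lem:tail}
Put $\psi(\beta)=n\E\min(\beta K_e,1)$. For large $n$ and every line $v$,
\[
\E\big[1+\psi(f_v)\,;\ \cE,\ f_v>e^{4\gamma}\big]\le e^{-c/u}.
\]
\end{lemma}
\begin{proof}
Take $v$ to be row $1$; the other lines are handled identically. On $\cE$, all but $C_0$ columns $j\in G$ have $a_1K_{1j}\le e^{3\gamma}M_{1j}$. Therefore, on $\cE$,
\begin{align}
a_1>e^{4\gamma}&\ \Longrightarrow\ \sum_{j\in G}\Kb_{1j}\le e^{-\gamma}+C_0u,\nonumber\\
a_1\ge\beta&\ \Longrightarrow\ \sum_{j\in G}\min(\beta K_{1j},1)\le C_0+3.\label{eq:soft}
\end{align}
To bound the probabilities of the right sides, condition only on a minor for which $G$ omits at most $CN$ lines. Both sums then have independent terms.

The first has mean $1-o(1)$ and terms in $[0,u]$. Chernoff's bound gives $\PP(\cE,a_1>e^{4\gamma})\le e^{-c/u}$. The second has mean at least $\psi(\beta)/2$ and terms in $[0,1]$, so $\PP(\cE,a_1\ge\beta)\le Ce^{-\psi(\beta)/4}$. Since $\psi$ is continuous and nondecreasing, $\E[\psi(a_1)^2;\cE]\le C$. The Cauchy--Schwarz inequality completes the proof.
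\end{proof}

The next lemma stays valid after conditioning on an arbitrarily rare row.

\begin{lemma}[Dominant Scores Survive Scaling]\label{lem:survive}
Let $I$ be a set of at most $u^{-2}$ columns, containing column $1$. Let $\mathcal A$ be an event of positive probability, determined by row $1$ and decreasing in the entries outside $I$. Conditionally on $\mathcal A$, with probability $1-o(1)$ uniformly in $I$ and $\mathcal A$,
\begin{equation}\label{eq:survive}
\frac{M_{11}}{(1-M_{11})^2}\ge\frac{K_{11}}{24\big(\sum_{j>1}K_{1j}+u^2\big)} .
\end{equation}
\end{lemma}
\begin{proof}
The proofs of Lemmas~\ref{lem:stab} and~\ref{lem:tail} are unchanged for a matrix of order $n-1$ with the same entry law. Apply them to the minor with $\gamma=1/8$, and call its good event $\hat\cE$. By independence,
\[
\E\Big[\sum_{j:\hat b_j>2}\min(K_{1j}\hat b_j,1)\,;\hat\cE\Big]
=\frac1n\sum_j\E[\psi(\hat b_j);\hat\cE,\hat b_j>2]\le e^{-c/u}.
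\]
So w.h.p.\ $\sum_{j\notin I,\,\hat b_j>2}K_{1j}\hat b_j\le u^2$. This event does not involve the first-row entries in $I$, and it is decreasing in the others. Decreasing events of independent variables are positively correlated \cite{harris}. Applying this with the minor and the entries in $I$ fixed, we see that conditioning on $\mathcal A$ can only increase its probability.

Two more events hold w.h.p.\ and are independent of $\mathcal A$. First, $\hat b_j\le2$ for all $j\in I\setminus\{1\}$, by a union bound on $\hat\cE$. Second, the same computation for the column gives $r'\le2\sum_{i>1}K_{i1}+u^2\le3$. On all three events $r\le2\sum_{j>1}K_{1j}+u^2$, and \eqref{eq:cavity} gives the claim.
\end{proof}

\subsection{Exceptional Lines}\label{sec:exc}

\begin{lemma}[Few Exceptional Factors]\label{lem:few}
Assume (H). For all fixed $\gamma,p>0$, w.h.p.\ on $\cC$, at most $u^pn$ lines have $|\log f_v|>\gamma$.
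\end{lemma}
\begin{proof}
It suffices to treat the threshold $6\gamma$ with $\gamma\le1/4$. By Lemma~\ref{lem:tail}, $S^+=\{f_v>e^{4\gamma}\}$ has at most $ne^{-c/u}$ lines w.h.p. The same bound holds for the lines with $\Kb$-sum above $e^\gamma$.

Any other line with $f_v<e^{-6\gamma}$ puts mass at most $e^{-\gamma}\le1-\gamma/2$ on the edges that avoid $S^+$ and have $K_e\le u$. So either $M(v,S^+)\ge\gamma/4$, or on $\cC$ the line has at least $\gamma/(4\delta_n)$ entries with $K_e>u$. At most $4|S^+|/\gamma$ lines are of the first kind. The expected number of the second kind is at most $2nu^{\gamma/(4\delta_n)}=o(u^pn)$.
\end{proof}

\begin{lemma}[No Large Factors]\label{lem:max}
Assume (H) and $u\ge n^{-1/10}$. Then w.h.p.\ every factor is at most $1/u$.
\end{lemma}
\begin{proof}
The idea is that a very deficient row is much rarer than a row with a dominant entry, and (H) limits the number of the latter. Let $Y=\sum_{j=1}^n\Kb_{1j}/u$ and $p(k)=\PP(Y\le k)$.
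\begin{enumerate}
\item \textbf{Reduction to one row.} On $\cE$, if $a_1>1/u$ then the columns in $G$ contribute at most $C_0+3$ to $Y$, by \eqref{eq:soft}. Given a minor for which $G$ omits at most $CN\le2Cun$ lines, the other columns contribute an independent sum of bounded mean. With probability at least $1/2$ that sum is at most twice its mean. Hence $\PP(\cE,a_1>1/u)\le2p(k)$ for some constant $k$.

\item \textbf{Adding entries.} The terms of $Y$ are independent, lie in $[0,1]$, and have total mean $1/u$. So, for every $k$,
\[
(k+1)p(k+1)\ge\E[Y;Y\le k+1]\ge p(k)/u .
\]
Call a row \textit{peaked} if its $Y$ is at most $k+3$ and it has an entry $\ge u$. Let $\pi$ be the probability of this. A peaked row has at most $k+3$ entries $\ge u$. Counting them and using \eqref{eq:norm} gives $(k+3)\pi\ge u\,p(k+2)$. Therefore
\[
p(k)\le Cu^2p(k+2)\le Cu\pi .
\]

\item \textbf{Peaked rows are rare.} The event that row $1$ is peaked and $K_{11}$ is a largest entry of it is decreasing in the other entries. On this event $\sum_{j>1}K_{1j}+u^2\le(k+4)K_{11}$. By Lemma~\ref{lem:survive}, $M_{11}\ge c$ with conditional probability $1-o(1)$. At most $k+3$ entries can tie for the maximum. So the expected number of peaked rows with no entry $M_e\ge c$ is $o(n\pi)$.

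The number of peaked rows is binomial with mean $n\pi$. If $n\pi\to\infty$ along a subsequence, then $\Mmax\ge c$ w.h.p.\ along it, contrary to (H). Thus $n\pi=O(1)$.
\end{enumerate}
Together these give $\PP(\cE,a_1>1/u)=O(u/n)$. Take a union bound over the $2n$ lines.
\end{proof}

\subsection{Proof of the Main Theorem}

For any $m$, put $X=K-m\one\one^\top$ and
\[
Q=\operatorname{diag}(a)\,X\operatorname{diag}(b)=M-m\,ab^\top .
\]
This is a rank-one perturbation of $M$, so
\begin{equation}\label{eq:rankone}
\sigma_3(Q)\le\sigma_2(M)\le\|Q\| .
\end{equation}

\begin{lemma}[Nearly Constant Factors]\label{lem:const}
Suppose all factors lie in $[e^{-\gamma},e^\gamma]$ and $m=O(1/n)$. Let $\lambda$ be the largest line norm of $X$. If $\|X\|\le3\lambda$, and all line sums of $X$ are at most $\lambda\log n$ in absolute value, then
\[
(e^{-2\gamma}-o(1))\lambda\le\rho\le(e^{2\gamma}+o(1))\lambda .
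\]
\end{lemma}
\begin{proof}
The column constraints read $1/b_j=m\sum_ka_k+(X^\top a)_j$, and $\|X^\top a\|\le C\lambda\sqrt n$. Therefore
\[
X_{ij}=\frac{M_{ij}-1/n}{a_ib_j}+\frac{(X^\top a)_j}{na_i}+c_i ,
\]
where $c_i$ does not depend on $j$. Applying $\Proj$ gives
\[
\|X_i\|-\lambda n^{-1/2}\log n\le e^{2\gamma}\rho+C\lambda n^{-1/2}.
\]
The same constraints give $\|\Proj b\|\le C\lambda\sqrt n$, since $t\mapsto1/t$ is Lipschitz on $[e^{-\gamma},e^\gamma]$. As $M_{ij}=a_iX_{ij}b_j+ma_ib_j$, it follows that $\|\Proj M_i\|\le e^{2\gamma}\lambda+C\lambda n^{-1/2}$. Columns are treated in the same way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For \eqref{eq:main} it suffices to show the following: under (H), for each fixed $\gamma\in(0,1/4]$, we have $\sigma_2\le(2+o(1))e^{5\gamma}\rho$ w.h.p.\ on $\cC$. All claims in the two cases below are meant in this sense.

By Lemma~\ref{lem:tame}, $u\to0$. Take $m$ from Proposition~\ref{prop:center}, and let $S=\{v:|\log f_v|>\gamma\}$. Passing to subsequences, we have two cases.

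\medskip\noindent\textit{Case 1: $u<n^{-1/10}$.} Lemma~\ref{lem:few} with $p=11$ shows that $S$ is empty. Let $\lambda$ be the largest line norm of $X$. By \eqref{eq:rankone}, Proposition~\ref{prop:center} and Lemma~\ref{lem:const},
\[
\sigma_2\le(2+o(1))e^{2\gamma}\lambda\le(2+o(1))e^{4\gamma}\rho .
\]

\noindent\textit{Case 2: $u\ge n^{-1/10}$.} By Lemma~\ref{lem:max}, all factors are at most $1/u$. The entries with $K_e\ge u$ contain a matching of size $un/10$, and by Lemma~\ref{lem:few} one of its edges avoids $S$. So $\rho\ge e^{-2\gamma}u-1/n\ge u/2$. In particular $n^{-1/2}$ and $u^{3/2}$ are $o(\rho)$.

\begin{enumerate}
\item \textbf{Layers around the exceptional set.} Fix an integer $L>4$ and define
\[
U_0=S\cup\{v:\Kb(v,S)>u^3\},\qquad U_{k+1}=U_k\cup\{v:M(v,U_k)>u^3\}.
\]
The squared line sums of $\Kb$ have total expectation at most $4n$, so their total is at most $n/u$ w.h.p. By Cauchy--Schwarz, $|U_0|\le|S|+u^{-3}(|S|n/u)^{1/2}$. Double stochasticity gives $|U_{k+1}|\le2u^{-3}|U_k|$. Lemma~\ref{lem:few} now yields $|U_L|\le u^pn$ for every fixed $p$.

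Consequently, the entries of $m\,ab^\top$ lying in lines of $U_L$ have Frobenius norm at most $3u^{-2}(|U_L|/n)^{1/2}=o(\rho)$. On these lines we may replace $Q$ by $M$.

\item \textbf{The outer block.} Let $v\notin U_0$. Since $\Kb(v,S)\le u^3<u$, we also have $K(v,S)\le u^3$. The other entries of $v$ satisfy $K_e\le e^{2\gamma}M_e$. Thus
\[
\|X_v\|\le e^{2\gamma}(\rho+n^{-1/2})+u^3+3n^{-1/2}\le e^{3\gamma}\rho .
\]
Proposition~\ref{prop:center} with $\lambda=e^{3\gamma}\rho$ gives $\|Q[U_0^c]\|\le(2+o(1))e^{5\gamma}\rho$.

\item \textbf{The inner block.} Put $\omega_e=\min(K_e/u^5,1)$, so that $\E\omega_e\le1/(nu^5)$. A sum of independent $[0,1]$ variables with mean $\mu$ exceeds $t$ with probability at most $(e\mu/t)^t$. Hence the probability that some set $W$ of $k$ lines has $\omega(W)>(1+\gamma)k$ is at most
\[
\Big(\frac{2en}{k}\Big)^k\Big(\frac{k}{nu^5}\Big)^{(1+\gamma)k}\le(2eu)^k
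\qquad\text{for }1\le k\le u^{8/\gamma}n .
\]
These bounds sum to $o(1)$, so Lemma~\ref{lem:sparse} applies to $M[U_L]$ with $\kappa=1+\gamma$. Since $a_ib_j\le u^{-2}$, we have $M_e^2/\omega_e\le M_e^2+u^3M_e$. Therefore
\[
\|Q[U_L]\|\le2\sqrt{(1+\gamma)(\rho^2+1/n+u^3)}+o(\rho)\le(2+o(1))e^{\gamma}\rho .
\]

\item \textbf{Gluing.} View $Q$ as a symmetric matrix $\mathcal Q$ indexed by the $2n$ lines. Let $x$ be a unit eigenvector with eigenvalue $\|Q\|$. For some $1\le k\le L$, the restriction of $x$ to $U_k\setminus U_{k-1}$ has norm at most $L^{-1/2}$. Set these coordinates to zero, obtaining $x'$. Then
\[
\langle x',\mathcal Qx'\rangle\ge(1-2L^{-1/2})\|Q\| .
\]
The block of $M$ joining $U_{k-1}$ to $U_k^c$ has line sums at most $1$ on one side and at most $u^3$ on the other. By the Schur test its norm is at most $u^{3/2}=o(\rho)$. Hence
\[
(1-2L^{-1/2})\|Q\|\le\max\{\|Q[U_L]\|,\|Q[U_0^c]\|\}+o(\rho)\le(2+o(1))e^{5\gamma}\rho .
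\]
\end{enumerate}
Since $L$ is arbitrary, \eqref{eq:rankone} proves \eqref{eq:main}. The stated consequences follow from \eqref{eq:trivial}.

\medskip\noindent\textit{Optimality.} Let the entries take the values $1$ and $2$ before normalization. Then $b_j/b_{j'}\le2$ for all $j,j'$, so $\Mmax\le4/n$ and (H) holds. Also $u=O(1/n)$, and Lemma~\ref{lem:few} shows that all factors are $1+o(1)$ w.h.p.

First let the two values be equally likely, and let $m$ be the mean entry. All lines of $X$ have the same norm $\lambda$. Lemma~\ref{lem:const} applies, by Lemma~\ref{lem:nb} and Hoeffding's inequality, so $\rho=(1+o(1))\lambda$. The Marchenko--Pastur law \cite{mp} gives $\sigma_3(X)\ge(2-o(1))\lambda$. By \eqref{eq:rankone}, $\sigma_2/\rho\to2$.

Next give the larger value probability $n^{-7/4}$, and let $m$ be the smaller value. W.h.p.\ $X$ is supported on a nonempty matching, so $\|X\|=\lambda$. Lemma~\ref{lem:const} and \eqref{eq:rankone} give $\sigma_2/\rho\to1$.
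\end{proof}

\begin{remark}[Effective Depth]
Liu \cite{liu} measures depth by $D_{\mathrm{eff}}(\epsilon)=\log(1/\epsilon)/(-\log\sigma_2)$. If $H_*\to\infty$ and $H_*\le\log n-1$, Theorem~\ref{thm:main} gives, w.h.p.,
\[
D_{\mathrm{eff}}(\epsilon)=\frac{2\log(1/\epsilon)}{H_*+O(1)} .
\]
The same theorem controls the asymptotic convergence factor of Sinkhorn's algorithm, which is $\sigma_2^2$ \cite{knight}.
\end{remark}

\section{Application to the Critical Temperature}

The first experiment of \cite{liu} scales the kernel $Z_{ij}=\exp(-d_{ij}/T)$, with $d_{ij}$ i.i.d.\ uniform on $[0,1]$. We now determine the order of $\sigma_2$ for its exact scaling.

\begin{theorem}[Collapse Profile]\label{thm:temp}
Let $T=T_n\to0$, and put $\tau=nT$ and $\chi=n^{1/\tau}/\tau$. Then
\begin{equation}
\sigma_2(M)\asymp\min\{1,\sqrt\chi\},
\end{equation}
in the sense that the ratio of the two sides and its reciprocal are bounded in probability. If $\tau\to\infty$ and $\chi\to\infty$, then $\sigma_2(M)\to1$ in probability.
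\end{theorem}

\begin{proof}
Passing to subsequences, we may assume that $\tau$ and $\chi$ converge in $[0,\infty]$, and that each case distinction below is the same for all $n$. The level of Lemma~\ref{lem:level} for $Z$ is $w=e^{-u/\tau}$, and direct integration gives $u\,(u+(1+o(1))\tau)=1$.

If $\tau$ is bounded, then $\chi\to\infty$ and $u$ is bounded below. By Lemma~\ref{lem:tame} and \eqref{eq:trivial}, $\sigma_2$ is bounded away from $0$ in probability, as required. So assume $\tau\to\infty$. Then $u\sim1/\tau$, and the normalized kernel is $K=(1+o(1))Z/\tau$. Take $\gamma=1/8$.

\begin{enumerate}
\item \textbf{Upper bound.} We may assume $\chi\to0$. By \eqref{eq:trivial} and Theorem~\ref{thm:main}, it suffices to prove $\Mmax\le C\chi$ w.h.p. If $\tau\ge\log^2n$, Lemma~\ref{lem:tail} shows that all factors are at most $2$, and so $\Mmax\le5/\tau\le5\chi$.

Let $\tau<\log^2n$. Put $R=\sum_{j\in G}Z_{1j}$ and $R'=\sum_{i\in G}Z_{i1}$. Condition on a minor for which $G$ omits at most $CN$ lines, and note that $NT=O(1)$. Then $R$, $R'$ and $Z_{11}$ are independent. For $1\le\theta\le\tau$,
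\[
\E e^{-\theta Z_e}=T\int_{\theta e^{-1/T}}^{\theta}e^{-y}\frac{dy}{y}\le1-T(\log\theta-1).
\]
Taking $\theta=\tau/r$ gives, for $1\le r\le\tau$,
\[
\PP(R\le r)\le e^\tau(er/\tau)^{\tau-O(1)}\le(Cr/\tau)^\tau .
\]
Summing over dyadic ranges, $\E\max(R,1)^{-\tau}\le(C/\tau)^\tau$. The same holds for $R'$.

On $\cE$, Lemma~\ref{lem:stab} gives $\tau/a_1\ge c(R-C_0)$. Since $n\PP(R\le2C_0)\le(C\chi)^\tau\to0$, a union bound using one minor for each line shows that w.h.p.\ all factors are at most $C\tau$. Let $\cE'\subseteq\cE$ be the event that this holds. On $\cE'$ we have $a_1\le C\tau/\max(R,1)$ and $b_1\le C\tau/\max(R',1)$, whence
\[
M_{11}\le\frac{C\tau Z_{11}}{\max(R,1)\max(R',1)} .
\]
As $\E Z_{11}^\tau\le1/n$, we obtain $\E[\sum_{i,j}M_{ij}^\tau;\cE']\le n(C/\tau)^\tau=(C\chi)^\tau$. By Markov's inequality, $\Mmax\le2C\chi$ w.h.p.

\item \textbf{Lower bound for $\tau\ge\frac13\log n$.} Here $\chi\le e^3/\tau$. W.h.p.\ at least $n\tau/2$ entries have $Z_e>1/2$. The squares of their counts per line have total expectation $O(n\tau^2)$. By Cauchy--Schwarz, only $o(n\tau)$ of them meet the $o(n)$ exceptional lines of Lemma~\ref{lem:typ}. So $\sum_eM_e^2\ge cn/\tau$, and $\rho^2\ge c/\tau-1/n\ge c'\chi$.

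\item \textbf{Lower bound for $\tau<\frac13\log n$.} Fix $\delta\in(0,1)$. Put $r=\max(9/\chi,\delta)$, $\ell=\lceil r\rceil\le\tau$ and $y=r/(4\tau)$. Call a row \textit{thin} if exactly $\ell$ of its entries $Z_e$ exceed $1/2$ and the others sum to at most $r$.

A given set of $n-\ell$ entries lies below $y$ with probability at least $(1-T\log(1/y))^n=(1+o(1))y^\tau$. Their conditional expected sum is then at most $r/2$. So a row is thin with probability at least
\[
\frac13\binom n\ell(T\log2)^\ell y^\tau\ge\frac13\Big(\frac r{8\tau}\Big)^\tau\ge\frac1{3n}\Big(\frac98\Big)^\tau .
\]
The number of thin rows is therefore binomial with diverging mean.

Apply Lemma~\ref{lem:survive} to each large entry of a thin row, with $I$ the set of positions of its large entries. By Markov's inequality, w.h.p.\ some thin row has at least $\ell/2$ entries with
\[
\frac{M_e}{(1-M_e)^2}\ge\frac1{48(\ell-1+r)+o(1)} .
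\]
If $r\ge1$, these entries are at least $c/r$, so $\rho^2\ge c'/r-1/n\ge c''\chi$. If $r<1$, then $\ell=1$ and $\Mmax\ge\max\{c,1-7\sqrt r\}$. In both cases \eqref{eq:trivial} gives the lower bound. When $\chi\to\infty$ we eventually have $r=\delta$. As $\delta$ is arbitrary, $\sigma_2\to1$. \qedhere
\end{enumerate}
\end{proof}

\begin{remark}[Location and Width of the Transition]
Define $\tau_c$ by $\tau_c^{\tau_c}=n$, and set
\[
T_c=\frac{\tau_c}{n}\sim\frac{\log n}{n\log\log n}.
\]
At $T=(1+s)T_c$ we have $\log\chi=-\frac{s}{1+s}\log\tau_c-\log(1+s)$. For vanishing temperatures, therefore, $\sigma_2\to0$ if and only if $s\log\log n\to+\infty$. For fixed $s\in(-1,0)$ we have $\sigma_2\to1$. For fixed $s>0$ we have $\sigma_2=(\log n)^{-s/(2+2s)+o(1)}$.
\end{remark}

\begin{remark}[Average Entropy Does Not Suffice]
Whenever $nT\to\infty$, Lemma~\ref{lem:typ} puts all but $o(n)$ of the mass on entries of size $O(1/\tau)$. So the Shannon entropy $H(M)=-\sum M_{ij}\log M_{ij}$ recorded in \cite{liu} satisfies $H(M)/n\to\infty$. In the range $1/n\ll T\le T_c/2$ the average entropy of a row thus diverges, and yet $\sigma_2\to1$.
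\end{remark}

\section{Conclusion}
For i.i.d.\ scores the Homogeneity Trap obeys one law, whatever the distribution and the temperature: the collision entropy of the least entropic line fixes the order of $\sigma_2$. The optimal constant $2$ is proved here as $\rho\to0$, and we do not know whether it persists for every fixed $\rho<1/2$. Our results do not cover trained scores or low-rank query--key scores. Since $H_*$ can be read directly from the entries, the law gives an independent-score baseline against which such matrices can be compared.

\newpage
\begin{appendices}

\section{Sparse Weights and Nonbacktracking Walks}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
This is a weighted form of the orientation argument of \cite{hakimi,hayes}. Every set of edges has weight at most $\kappa$ times the number of its endpoints. By the max-flow min-cut theorem, there are shares $\alpha_{vw}\ge0$ with $\alpha_{vw}+\alpha_{wv}=1$ and $\sum_w\alpha_{vw}\omega_{vw}\le\kappa$.

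View $A$ as a symmetric matrix indexed by its lines. Then $A=A'+A'^\top$ with $A'_{vw}=\alpha_{vw}A_{vw}$. By Cauchy--Schwarz, $(A'x)_v^2\le\kappa\sum_wA_{vw}^2x_w^2/\omega_{vw}$. Summing over $v$ bounds $\|A'\|^2$, and $\|A\|\le2\|A'\|$. For a forest take $\omega_e=\kappa=1$.
\end{proof}

We use the following weighted Ihara--Bass formula \cite[Lemma 4.1]{bbk}. Given symmetric edge weights $y_e\in(-1,1)$, let $B(y)$ be the matrix on directed edges with $B_{(v,w),(w,x)}=y_{wx}$ for $x\ne v$, and all other entries zero. For $0\le t\le1$ define a symmetric matrix $A_t$ and a diagonal matrix $D_t$ by
\[
(A_t)_{vw}=\frac{ty_{vw}}{1-t^2y_{vw}^2},\qquad (D_t)_{vv}=\sum_w\frac{t^2y_{vw}^2}{1-t^2y_{vw}^2}.
\]
For $t>0$, the matrix $I+D_t-A_t$ is singular if and only if $1/t$ is an eigenvalue of $B(y)$. By continuity from $t=0$, if $B(y)$ has spectral radius below $1$, then
\begin{equation}\label{eq:ihara}
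A_1\preceq I+D_1 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:nb}]
Write $\eta/n$ for the probability of being heavy. We may assume $\theta\ge1/\log n$. The expected number of heavy cycles is at most $\sum_{k\ge2}\eta^{2k}=o(1)$. So the event $\mathcal F$ that the heavy edges form a forest holds w.h.p.

If $\lambda\ge n\lambda_0$, the light entries have Frobenius norm at most $\theta\lambda$, and the forest case of Lemma~\ref{lem:sparse} gives the claim. Fix $\gamma>0$. We show that for each fixed $\lambda\ge\lambda_0>0$,
\begin{equation}\label{eq:onelambda}
\PP\big(\mathcal F,\ \|X[V_\lambda]\|>(1+\gamma)(2+2\theta)\lambda\big)\le1/n .
\end{equation}
Since $\|X[V_\lambda]\|$ is nondecreasing in $\lambda$, a union bound over $O(\log n)$ values $(1+\gamma)^j\lambda_0$ then proves the lemma. Rescale so that $\lambda=1$.

\begin{enumerate}
\item \textbf{Choice of weights.} On light edges put $y_e=X_e/(1+\gamma)$. On heavy edges with $|X_e|\le1$, let $y_e\in(-1,1)$ solve $y_e/(1-y_e^2)=X_e/(1+\gamma)$. On the other heavy edges put $y_e=0$.

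For large $n$, each line $v\in V_1$ has $(D_1)_{vv}\le\sum_{e\ni v}X_e^2\le1$. On its edges, $|(A_1)_e-X_e/(1+\gamma)|\le2\theta X_e^2$, so this difference has norm at most $2\theta$ on $V_1$. Restricting \eqref{eq:ihara} to $V_1$ gives $\|X[V_1]\|\le(1+\gamma)(2+2\theta)$. It therefore suffices to show that $B=(1+\gamma)B(y)$ has spectral radius below $1+\gamma$. The weights of $B$ equal $X_e$ on light edges and have modulus at most $1$ on heavy edges.

\item \textbf{Expansion in walks.} Let $\ell=\lceil2\log n/\log(1+\gamma)\rceil$. Expand $\|B^\ell\|_F^2$ over pairs of nonbacktracking walks of length $\ell$ with a common start and a common end. Each pair occurs at most $n$ times. Condition on the marks and on the heavy values. If an edge $e$ of the pair is crossed $m_e$ times in total, the conditional expectation of the term has modulus at most
\[
\prod_{e\text{ light}}n^{-1}\theta^{(m_e-2)_+}.
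\]

\item \textbf{Counting graphs.} Suppose the union of the two walks has $s$ vertices and $s-1+g$ edges. Every vertex other than the start and the end has degree at least $2$. Suppressing those of degree $2$ leaves a multigraph with at most $3g+1$ edges. Recording the endpoints and the length of each shows that there are at most $(3\ell)^{10(g+1)}$ isomorphism types, with start and end marked. Each type has at most $2n^s$ embeddings.

\item \textbf{Counting walks.} Fix an embedded graph and its set $F$ of heavy edges. This set occurs with probability at most $(\eta/n)^{|F|}$, and on $\mathcal F$ it is a forest. Extend $F$ to a spanning tree. The remaining $g$ edges are light. A nonbacktracking walk with given ends is determined by the sequence of directed non-tree edges that it crosses. Summing over pairs of walks,
\[
\sum\ \prod_{e\text{ light}}\theta^{(m_e-2)_+}
\le\theta^{-2g}\Big(\sum_{k=0}^{\ell}(2g\theta)^k\Big)^2
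\le(\ell+1)^2\theta^{-2g}e^{4g\theta\ell}.
\]
\end{enumerate}
The sum of $\eta^{|F|}$ over $F$ is at most $(1+\eta)^{2\ell}$. Altogether,
\[
\E\big[\|B^\ell\|_F^2;\mathcal F\big]
\le2n^2(\ell+1)^2(1+\eta)^{2\ell}(3\ell)^{10}\sum_{g\ge0}\Big(\frac{(3\ell)^{10}e^{4\theta\ell}}{\theta^2n}\Big)^g=n^{2+o(1)} .
\]
If the spectral radius of $B$ is at least $1+\gamma$, then $\|B^\ell\|_F^2\ge n^4$. Markov's inequality gives \eqref{eq:onelambda}.
\end{proof}

\section{Centering Without Moment Assumptions}

\begin{proof}[Proof of Proposition~\ref{prop:center}]
Let $\eta\to0$ slowly, with $\eta\ge\max(u,4/\sqrt n)$. Let $m_0$ be a median of $K_e$, and put $\xi_e=|K_e-m_0|$. Let $q\ge0$ be minimal with $n\PP(\xi_e>q)\le\eta$. Then $n\PP(\xi_e\ge q)\ge\eta$. Call $e$ light if $\xi_e\le q$, and put
\[
m=\E[K_e\mid\text{light}],\qquad s^2=n\operatorname{Var}(K_e\mid\text{light}),\qquad\lambda_0=\max(s,q/\eta).
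\]
By \eqref{eq:norm}, $m_0\le u$, and hence $q\le u$. So light entries have $K_e\le2\Kb_e$, which gives $0<m\le3/n$. They also have $|X_e|\le2q\le2\eta\lambda_0$. Thus Lemma~\ref{lem:nb} applies to $X$.

We claim that w.h.p.\ more than $un$ rows have norm at least $(1-o(1))\lambda_0$. We may assume $\lambda_0>0$.

Suppose first that $s\ge q/\eta$. The sum of the squared light entries in a row has mean $(1-o(1))s^2$ and variance at most $4q^2s^2\le4\eta^2s^4$. The claim follows from Chebyshev's inequality.

Suppose next that $s<q/\eta$. A light entry lies on each closed side of $m_0$ with probability at least $1/4$, so $|m-m_0|\le2s/\sqrt n\le q/2$. Thus $|X_e|\ge q/2$ with probability at least $\eta/n$. A row has at least $4/\eta^2$ such entries with probability at least some $c(\eta)>0$, and its norm is then at least $q/\eta=\lambda_0$. Let $\eta\to0$ slowly enough that $c(\eta)/u\to\infty$. Since the rows are independent and $un\ge1$, the claim follows.

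Every $\lambda$ in the proposition therefore satisfies $\lambda\ge(1-o(1))\lambda_0$. Lemma~\ref{lem:nb}, applied at $\max(\lambda,\lambda_0)$, gives the norm bound.

By Bernstein's inequality, w.h.p.\ the light entries of every line have sum $O(s\sqrt{\log n}+q\log n)=o(\lambda_0\log n)$. W.h.p.\ every line also has at most $\log n$ heavy entries. In a line of norm at most $\lambda$ these contribute at most $\lambda\sqrt{\log n}$. This proves the bound on line sums.
\end{proof}

\end{appendices}

\end{document}
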